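\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wk}{\widetilde d}
\newcommand{\E}{\mathbb E}
\newcommand{\Good}{\mathcal G}
\newcommand{\Cover}{\textsc{Cover}}
\newcommand{\Vote}{\textsc{Vote}}

\title{Beating Factor 6 for $k$-Center under Weak and Strong Distance Oracles:\\ Lower Bounds for Packing Certificates and One-Pass Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
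In the \emph{weak--strong distance oracle} model, every distance of an $n$-point metric is available for free but is persistently corrupted with a constant probability $\delta<1/2$. Exact distances require costly strong point queries. Friggstad, Jamshidian and Vakilian base their $(6+\eps)$-approximation for $k$-center on a test that makes $O(k\log n)$ strong queries for a given radius $\tau$. The test is \emph{certifying}: it either assigns every point within distance $6\tau$ or finds $k+1$ points pairwise more than $2\tau$ apart. It is also \emph{one-pass}: it fixes the center of each point when the point arrives. We show that a test with either property needs many more queries to improve the factor $6$ by any amount.

A certifying test with factor below $6$ needs $\Omega(\min\{n,2^{\Omega(k)}\})$ strong queries when $n\ge4k$. A one-pass algorithm with factor below $6$ and failure probability $1/n$ needs $\Omega(k^2\log n)$ strong queries when $48\le k\le(n/\ln n)^{1/3}$, even if it knows the optimal radius. Both bounds allow unlimited time and weak queries. They hold even for an \emph{oblivious} adversary, who chooses the wrong answers without seeing which pairs are corrupted.

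Against that adversary we give one deterministic test, not polynomial-time, that has both properties and factor $4$. It makes $2^{O(k)}\log n$ strong queries, and only $O(k^2\log n)$ if the optimal radius is at most $\tau$. So for all factors in $[4,6)$, the first bound is tight up to the base of the exponential and a factor $\log n$, and the second is tight up to a constant.
\end{abstract}

\section{Introduction}

When distances come from a learned similarity model, a clustering algorithm can often choose between a cheap estimate and an expensive exact value. Bateni, Dharangutte, Jayaram and Wang~\cite{BDJW} model this choice with two oracles. The \emph{weak} oracle reports every distance for free, but each pair is corrupted, once and for all, with probability $\delta<1/2$. The \emph{strong} oracle is applied to single points and reveals the exact distances among the points queried so far. Only strong queries are counted.

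In \emph{$k$-center} we choose at most $k$ centers and assign every point to one of them, so as to minimize the largest assignment distance. Bateni et al.\ obtained the factor $14+\eps$ in this model, and Pradhan, Bhattacharya and Jaiswal~\cite{PBJ} obtained $6+\eps$. Friggstad, Jamshidian and Vakilian~\cite{FJV} reach $6+\eps$ with a greedy test, \Cover, that makes only $O(k\log n)$ strong queries for each guess $\tau$ of the radius. They later showed that $\Omega(k\log n)$ queries are needed to obtain any constant factor with high probability~\cite{FJV2}. That bound does not explain the factor $6$. With exact distances, the same greedy rule gives the factor $2$~\cite{Gon,HS}.

We ask whether the $6$ can be lowered while keeping either of two useful properties of \Cover. The first is its certificate. When it rejects $\tau$, it holds a \emph{packing} of size $k+1$, that is, $k+1$ points pairwise more than $2\tau$ apart. The ball-carving algorithms of~\cite{BDJW,PBJ} rest on the same lower bound on the optimum. The second is that \Cover{} makes one pass and never revises an assignment.

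We show that, with either property, the query complexity jumps exactly at $6$. With the first it becomes exponential in $k$, and with the second it becomes quadratic.

\subsection{Our results}

Throughout, $\delta\in(0,1/2)$ is fixed, $\opt$ is the optimal $k$-center radius, and
\[
  \beta:=\frac{1-\delta}{1-2\delta}.
\]
For example, $\beta=2$ when $\delta=1/3$. An adversary is \emph{oblivious} if it chooses the wrong answers without seeing which pairs are corrupted. Our lower bounds use such an adversary, so they also hold against the stronger adversary of~\cite{FJV}. They apply to randomized algorithms with unlimited time, memory and weak queries.

A \emph{certifying test with factor $\alpha$} receives $k$ and $\tau$. It must output either a $k$-center solution of cost at most $\alpha\tau$ or a packing of size $k+1$. Our main result is the following.

\begin{theorem}\label{thm:cert}
Fix $\beta_0\in(1,\beta)$. Let $k$ be large enough, let $n\ge4k$, and put $N=\min\{n,\lfloor\beta_0^{k/2}\rfloor\}$. Consider any algorithm that makes at most $N/4$ strong queries and assigns the points to at most $N/4$ centers. There is an $n$-point instance with no packing of size $k+1$ on which its cost is at least $6\tau$ with probability at least $0.98$.

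In particular, a certifying test with factor $\alpha<6$ that succeeds with probability more than $0.02$ needs more than $N/4$ strong queries.
\end{theorem}

The theorem also limits the quality of the sketch that \Cover{} outputs. With $r=2\tau$, that sketch is a net: its centers are pairwise more than $r$ apart, and each point is assigned within distance $3r$. Taking $k=\lceil2\log_{\beta_0}n\rceil$ shows that this $3$ is optimal.

\begin{corollary}\label{cor:net}
There is a constant $C$ such that the following holds for large $n$. Suppose we are promised that every set of points pairwise more than $r$ apart has size at most $C\log n$. Finding such a set together with an assignment of cost less than $3r$, with probability more than $0.02$, needs more than $n/4$ strong queries.
\end{corollary}

Under the same promise and an oblivious adversary, \Cover{} achieves cost $3r$ with $O(\log^2n)$ queries.

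Our second result asks for no certificate. A \emph{one-pass} algorithm receives the points one at a time and must irrevocably assign each new point to a point that has already arrived (Definition~\ref{def:onepass}). The bound allows $b$ extra centers.

\begin{theorem}\label{thm:pass}
There are constants $c,\eta_0>0$, depending only on $\delta$, such that the following holds. Let $0<\eta\le\eta_0$, let $b\ge0$ be an integer, and let $k\ge48(b+1)$ and $n\ge k^3\ln(1/\eta)$. Suppose that a one-pass algorithm is given $\tau=\opt$ and, on every instance, uses at most $k+b$ centers and has cost less than $6\tau$ with probability at least $1-\eta$. Then it needs more than
\[
  c\cdot\frac{k^2\ln(1/\eta)}{b+1}
\]
strong queries.
\end{theorem}

A single algorithm complements both lower bounds.

\begin{theorem}\label{thm:upper}
Fix $\beta_1>\beta$. There is a deterministic one-pass certifying test with factor $4$ such that, against an oblivious adversary and with probability at least $1-1/n$, its output is correct and
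\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=1pt]
\item it makes $O(\beta_1^k\log n)$ strong queries;
\item if $\opt\le\tau$, it outputs a solution and makes $O(k^2\log n)$ strong queries.
\end{enumerate}
\end{theorem}

This test does not run in polynomial time. The table summarizes the number of strong queries for an oblivious adversary, at most $k$ centers and failure probability $1/n$, when $k$ is large and $n$ is large enough in terms of $k$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & factor $6$~\cite{FJV} & any factor in $[4,6)$\\\hline
certifying & $O(k\log n)$ & between $\beta^{(1/2-o(1))k}$ and $\beta^{(1+o(1))k}\log n$\\
one-pass, given $\tau\ge\opt$ & $O(k\log n)$ & $\Theta(k^2\log n)$
\end{tabular}
\end{center}

\subsection{Technical overview}

Let $\tau=1$, and call two points \emph{neighbors} if their distance is at most $2$. Our instances are built from the distances $2$, $4$ and $6$. In such a metric, a pair is forced to be closer than $6$ only by a common neighbor. So to beat $6$, an algorithm needs evidence that each unqueried point shares a neighbor with its center.

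\paragraph{Small packings without evidence.}
Let the neighbor relation be a random graph of density $p$. It can have exponentially many vertices and still no packing of size $k+1$. If $p(1-\delta)<\delta$, the corruptions suffice to give an isolated point the same distribution of weak answers as any other point. We hide a constant number of isolated points, each at distance $6$ from a random constant fraction of the rest. Only strong queries can find them.

\paragraph{A center that is unsafe to open.}
For one-pass algorithms we use a grid. Each column has diameter $2$, and each row is close to an \emph{anchor}, which arrives early and must become a center. One center inside a column would make that column cheap to handle. However, the optimum can split any one column among the anchors and save a center, and the algorithm learns only later which column this is. So it must leave most columns without a center. It must then assign their points to anchors, and each anchor has only a small multiple of $\log n$ neighbors in each column. That is too little evidence, so a constant fraction of the grid has to be queried.

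\paragraph{Letting all witness sets vote.}
\Cover{} keeps one set of $\Theta(\log n)$ witnesses for each center. Our algorithm keeps every such set of queried points, with a weight. When a set indicates that it contains neighbors of $x$, and $x$ is queried anyway, the weight of the set is multiplied by $n$. After $O(\log n)$ such events the set wins the vote alone. Both query bounds follow from this fact.

\subsection{Related work}

\paragraph{Lower bounds in the weak--strong model.}
Bateni et al.~\cite{BDJW} proved that $\Omega(k)$ strong point queries are needed for $k$-center. Friggstad et al.~\cite{FJV} proved $\Omega(k\log(n/k))$ for \emph{row-local} algorithms, which assign an unqueried point according to its weak distances to the queried points. The closest result to ours is in~\cite{FJV2}. For $3\le k\le n/\log^2n$, it gives $\Omega(k\log n)$ for all algorithms with polynomially small failure probability, by hiding outliers in clusters of logarithmic size. The logarithm in Theorem~\ref{thm:pass} has the same origin. These bounds apply equally to all constant factors, and none exceeds $O(k\log n)$. Our bounds are specific to factors below $6$, and they do not assume row-locality.

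\paragraph{Techniques.}
Testing a point against strong-queried witnesses is due to~\cite{BDJW}, and our algorithm keeps the greedy structure of~\cite{FJV}. Its weight update is the promotion step of Littlestone's Winnow~\cite{Lit}. The union bound over all witness sets follows~\cite[Lemma~3.3]{FJV2}. The two exponential bounds use the classical arguments for Ramsey numbers: the random graph of Erd\H{o}s~\cite{Erd} and the recursion of Erd\H{o}s and Szekeres~\cite{ES}.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:cert}, \ref{sec:pass} and~\ref{sec:upper} prove Theorems~\ref{thm:cert}, \ref{thm:pass} and~\ref{thm:upper}, and can be read independently.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The oracles.}
Let $(X,d)$ be a metric on $n$ points. An algorithm that has strong-queried a set $S$ knows $d$ on all pairs inside $S$. Each unordered pair is \emph{corrupted} independently with probability $\delta$. An oblivious adversary fixes a \emph{table} $t$ of values before the corrupted pairs are drawn. The weak answer $\wk(x,y)$ is $t(x,y)$ if the pair is corrupted, and $d(x,y)$ otherwise.

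An \emph{instance} consists of the metric, the table and, for one-pass algorithms, the arrival order. A success guarantee for every instance also holds for a random instance that is independent of the corruptions. We count exceeding a query budget as a failure, so we may assume that an algorithm never exceeds its budget.

Write $[v]$ for the point mass at $v$. A random table can give $\wk(x,y)$ any law $\mu$ with $\mu(d(x,y))\ge1-\delta$, independently over the pairs. To do so, draw
\begin{equation}\label{eq:table}
  t(x,y)\ \sim\ \bigl(\mu-(1-\delta)[d(x,y)]\bigr)/\delta .
\end{equation}

\paragraph{Solutions, packings and cliques.}
A solution is an assignment $\sigma:X\to X$. Its \emph{centers} are the points of $\sigma(X)$, and its \emph{cost} is $\max_xd(x,\sigma(x))$. Given $\tau$, two distinct points are \emph{neighbors} if their distance is at most $2\tau$. A \emph{packing} is a set containing no two neighbors, and a \emph{clique} is a set of pairwise neighbors. If $\opt\le\tau$, then $X$ splits into at most $k$ cliques, so it has no packing of size $k+1$.

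We quote the guarantee of \Cover{} only for comparison, and only for an oblivious adversary.

\begin{fact}[{\cite[Section~3]{FJV}}]
\Cover{} is a one-pass certifying test with factor $6$. Against an oblivious adversary, with probability at least $1-1/n$, it is correct and makes $O(k\log n)$ strong queries.
\end{fact}

\paragraph{Three-valued metrics.}
In both lower bounds we scale so that $\tau=1$. Call a function $D$ from the pairs of a set $Y$ to $\{2,4,6\}$ \emph{valid} if no pair at distance $6$ has a common neighbor.

\begin{lemma}\label{lem:metric}
A valid $D$ is a metric. If, moreover, $Y$ is partitioned into $k$ cliques and $n\ge|Y|+k$, then $D$ extends to an $n$-point metric with $\opt=1$.
\end{lemma}

\begin{proof}
The only triple from $\{2,4,6\}$ that violates the triangle inequality is $(2,2,6)$, and validity excludes it. For each clique, add a \emph{hub} joined to its points by edges of length $1$. Join $n-|Y|-k$ further points to the first hub by edges of length $1$, and take shortest paths. A detour through a hub has length $2$ and joins two points at distance $2$, so distances in $Y$ do not change. The hubs give cost $1$, which is the smallest positive distance.
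\end{proof}

We use Hoeffding's inequality in the following form. A sum of at most $L$ independent indicators deviates from its mean by at least $\gamma L$, in a given direction, with probability at most $e^{-2\gamma^2L}$.

\section{Main result: an exponential lower bound for certifying tests}\label{sec:cert}

\subsection{The hard instance}

Since $1/\beta=1-\delta/(1-\delta)$ and $\beta_0<\beta$, we can fix $p$ with
\[
  0<p<\frac{\delta}{1-\delta}\qquad\text{and}\qquad\beta_0(1-p)<1 .
\]
Put $a=(1-\delta)p$, so that $0<a<\delta$. Fix $\rho>0$ small enough that, with $s=(1-\delta)\rho$,
\begin{equation}\label{eq:rho}
  s\le\delta(1-p)\qquad\text{and}\qquad 0\le a-\delta\rho/2\le\delta(1-\rho).
\end{equation}
Let $T=\lceil20/(\delta\rho)\rceil$. All these constants depend only on $\delta$ and $\beta_0$. For large $k$ we have $N\ge4k\ge T$.

The instance has $N$ \emph{core} points. The other $n-N$ points are at distance $2$ from each other and $6$ from the core, and all weak answers involving them are correct.

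Each core point is a \emph{stray} independently with probability $T/N$. Given the strays, each core pair independently receives a true distance and a weak answer with the following joint probabilities.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll|ccc}
 & & $\wk=2$ & $\wk=4$ & $\wk=6$\\\hline
neither point is a stray & $d=2$ & $a$ & $\delta p$ & $0$\\
 & $d=4$ & $0$ & $1-p-s$ & $s$\\\hline
at least one is a stray & $d=4$ & $a-\delta\rho/2$ & $1-\rho-a+\delta\rho/2$ & $0$\\
 & $d=6$ & $\delta\rho/2$ & $\delta\rho/2$ & $s$
\end{tabular}
\end{center}

\begin{lemma}\label{lem:legal}
The function $d$ is a metric, and an oblivious adversary can produce $\wk$. For large $k$, with probability at least $0.99$ there is no packing of size $k+1$.
\end{lemma}

\begin{proof}
A core pair at distance $6$ contains a stray, and a stray has no neighbors. No core point has a neighbor outside the core. So $d$ is valid.

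The four rows of the table sum to $p$, $1-p$, $1-\rho$ and $\rho$. In the first and last rows, the entries with $\wk\ne d$ make up a $\delta$ fraction of the row. In the other two rows they make up at most a $\delta$ fraction, by~\eqref{eq:rho}. So, given the strays and $d$, the weak answers are independent and each is wrong with probability at most $\delta$. Now use~\eqref{eq:table}.

By Markov's inequality, there are at most $200T$ strays with probability at least $0.995$. Let $j=k-200T$. The probability that some $j$ core points, none of them a stray, form a packing is at most
\[
  N^j(1-p)^{j(j-1)/2}\ \le\ \Bigl(\bigl(\beta_0(1-p)\bigr)^{k/2}\,(1-p)^{-(200T+1)/2}\Bigr)^{j}.
\]
This is below $0.005$ for large $k$. A packing has at most one point outside the core. So with probability at least $0.99$, every packing has size at most $(j-1)+200T+1=k$.
\end{proof}

\subsection{The lower bound}

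Both halves of the table have the same column sums, namely $a$, $1-a-s$ and $s$. Hence the whole array of weak answers is independent of the set of strays. In particular, comparing unqueried points with each other does not help to find them.

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
By this independence, we can generate the instance in another order. Independently draw $\wk$, the stray status of each core point, and a uniform variable $u_{xy}\in[0,1]$ for each core pair. Then use $u_{xy}$ to sample $d(x,y)$ from its conditional law given $\wk(x,y)$ and the statuses of $x$ and $y$. Every entry in the last row of the table is at least $\delta\rho/2$. So if $x$ is a stray, then $d(x,y)=6$ with probability at least $\delta\rho/2$ over $u_{xy}$, whatever the value of $\wk(x,y)$.

Fix the algorithm's coins. After it has chosen its output $\sigma$, let it also strong-query all its centers. The final queried set $S$ contains $\sigma(X)$ and has at most $N/2$ points. Condition on $\wk$, on $S$, on the statuses in $S$, and on the variables $u_{xy}$ with $x,y\in S$. This determines $\sigma$. For a fixed set $S_0$, the event $S=S_0$ is decided by $\wk$ and the variables inside $S_0$. So all remaining variables are still independent and have their original laws.

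For a core point $x\notin S$, consider the event that $x$ is a stray and $d(x,\sigma(x))=6$. It depends only on the status of $x$ and, if $\sigma(x)$ is in the core, on $u_{x\sigma(x)}$. These events are therefore independent, and each has probability at least $(T/N)(\delta\rho/2)\ge10/N$. There are at least $N/2$ of them. So the cost is less than $6$ with probability at most $e^{-5}<0.01$.

By Lemma~\ref{lem:legal}, this probability stays below $0.01/0.99<0.02$ when we condition on the absence of a packing of size $k+1$. Averaging gives a fixed metric and table as claimed. On this instance a certifying test must output a solution, and it has at most $k\le N/4$ centers.
\end{proof}

\section{An $\Omega(k^2\log n)$ lower bound for one-pass algorithms}\label{sec:pass}

\subsection{The class of algorithms}

\begin{definition}\label{def:onepass}
A \emph{one-pass} algorithm knows $n$, $k$ and $\tau$. The points arrive one at a time and are named by their arrival positions. When $x$ arrives, the algorithm may make weak and strong queries on any points that have arrived, including $x$. It then irrevocably chooses $\sigma(x)$ among these points. A one-pass certifying test may instead stop and output a packing of size $k+1$.
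\end{definition}

The algorithm may thus return to an old point, to query it or to use it as a center. \Cover{} uses neither freedom.

\subsection{The hard instance}

Let $\ell$ be the largest integer for which
\begin{equation}\label{eq:kappa}
  \kappa:=\tfrac12(\delta/3)^{4(\ell+1)}\ \ge\ 32\eta .
\end{equation}
If $\eta_0$ is small enough, then $1\le\ell\le\ln(1/\eta)$ and $\ell=\Omega(\ln(1/\eta))$. Put
\[
  g=8(b+1),\qquad m=\lfloor k/(6g)\rfloor\ge1,\qquad Q=gm^2\ell .
\]
As $m\ge k/(12g)$, we have $Q\ge k^2\ell/(1152(b+1))$. We will show that $Q$ queries do not suffice.

The \emph{base instance} has $g$ disjoint grids, each with $4m$ rows and $m$ columns. Rows and columns of different grids have different names. Its points are as follows.
\begin{itemize}[topsep=2pt,itemsep=1pt]
\item A row $i$ and a column $j$ of the same grid meet in a \emph{cell} $B_{ij}$ of $\ell$ points. There are $4Q$ cell points in total.
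\item In each grid, independently, one uniformly random column is \emph{short}. Every other column has a \emph{tail} of $2Q$ more points, which lie in no row. Let $K_j$ be the set of cell and tail points of column $j$.
\item Each row $i$ has an \emph{anchor} $c_i$, and each column $j$ has an anchor $a_j$. There are also $k-(6m-1)g$ \emph{spare} anchors. So there are $k-(m-1)g$ anchors in total.
\end{itemize}
The distances are as follows.
\begin{itemize}[topsep=2pt,itemsep=1pt]
\item The distance is $2$ inside each $K_j$, and between $c_i$ and the cell points of row $i$.
\item It is $4$ between $c_i$ and all other cell and tail points of its grid, between $a_j$ and $K_j$, and between different cells of the same row.
\item It is $6$ for all other pairs.
\end{itemize}

This function is valid. The neighbors of $c_i$ all lie in row $i$, and the other anchors have no neighbors. The neighbors of a point of $K_j$ are the rest of $K_j$ and at most one row anchor of its grid. In each case, any two neighbors are at distance at most $4$.

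The points split into exactly $k$ cliques. Take $K_j$ for every column that is not short. For every row $i$, take $\{c_i\}\cup B_{ij}$, where $j$ is the short column of its grid. Every other anchor is a clique by itself.

We extend the instance to $n$ points by Lemma~\ref{lem:metric}, so that $\opt=1$. There is room for this, because the points above and the hubs number at most $2k+4Q+2Qmg\le k^3\ell\le n$.

The anchors arrive first and the cell points next, in a fixed order. Then come the tails, and last the points added by Lemma~\ref{lem:metric}. Weak answers involving these last points are correct. They play no further role: from now on, a \emph{run} ends just before they arrive, and $\wk$ refers only to the earlier points. In the base instance, the table entries for the earlier points are independent and uniform in $\{2,4,6\}$.

\subsection{Changing distances without changing the weak answers}

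The next lemma lets us alter a few true distances with noticeable probability while leaving the law of the weak answers exactly the same.

\begin{lemma}\label{lem:mask}
Let $P$ be a set of $h$ pairs, and let $D_0,D_1:P\to\{2,4,6\}$. Let $\mu_z$ be the law of the weak answers on $P$ under the true distances $D_z$ and a uniform table. One can choose a random bit $z$ and a random table on $P$, independently of the corruptions, so that under the true distances $D_z$:
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=1pt]
\item the weak answers on $P$ have law $\mu_0$;
\item given any value of these answers, $z=1$ with probability at least $(\delta/3)^{2h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a table $t\in\{2,4,6\}^P$, let $\nu_t$ be the law of the answers under $D_0$ and $t$. Thus $\mu_0=\sum_t3^{-h}\nu_t$. For $e\in P$ and $v\in\{2,4,6\}$, define
\[
  f_e(v)=\frac13+\frac{1-\delta}{\delta}\bigl(\mathbf 1_{v=D_1(e)}-\mathbf 1_{v=D_0(e)}\bigr).
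\]
Then $\sum_vf_e(v)=1$ and $|f_e(v)|\le1/\delta$, and
\[
  \sum_vf_e(v)\bigl((1-\delta)[D_0(e)]+\delta[v]\bigr)=(1-\delta)[D_1(e)]+\frac\delta3\sum_v[v].
\]
Put $f(t)=\prod_ef_e(t(e))$. Taking products over $e$ gives $\mu_1=\sum_tf(t)\nu_t$, where $\sum_tf(t)=1$ and $|f(t)|\le\delta^{-h}$.

Let $\lambda=(\delta/3)^h$. With probability $\lambda$, choose $z=1$ and a uniform table. For each $t$, with probability $3^{-h}-\lambda f(t)$, choose $z=0$ and the table $t$. These probabilities are nonnegative and sum to $1$. The answers have law $\lambda\mu_1+(\mu_0-\lambda\mu_1)=\mu_0$. Every outcome $\omega$ has $\mu_1(\omega)\ge\lambda$, so $\Pr[z=1\mid\omega]=\lambda\mu_1(\omega)/\mu_0(\omega)\ge\lambda^2$.
\end{proof}

For a point $x\in K_j$ we define three kinds of \emph{blocks}. A block is a set of pairs containing $x$, together with new distances for these pairs.
\begin{itemize}[topsep=2pt,itemsep=1pt]
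\item The block $P_{\rm far}$ sets $d(x,a_j)=6$.
\item For a row $i$ of the grid of $x$, the block $P_i$ sets $d(x,c_i)=6$, and $d(x,y)=4$ for all $y\in B_{ij}\setminus\{x\}$.
\item The block $P_{\rm move}$ sets $d(x,a_j)=2$. If $x$ lies in a row $i$, it also includes $P_i$.
\end{itemize}
Every block has at most $\ell+1$ pairs. To \emph{try} a block is to apply Lemma~\ref{lem:mask} to it, with the base distances as $D_0$ and the new ones as $D_1$. The block is \emph{switched} if $z=1$.

To \emph{plant a defect} at $x$, toss a fair coin. On heads, try $P_{\rm far}$. Otherwise try $P_{\rm move}$, and if it is switched, independently try $P_i$ for each row $i$ of the grid that does not contain $x$. Table entries outside the tried blocks stay independent and uniform.

\begin{lemma}\label{lem:plant}
Fix the short columns, and independently plant defects at a fixed set of points with at most one point in each column.
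\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=1pt]
\item The new distances are valid, and the points still split into $k$ cliques.
\item The weak answers $\wk$ have the same law as in the base instance.
\item For every defect $x$ and every anchor $c$, we have $\Pr[d(x,c)=6\mid\wk\,]\ge\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the defect $x$ of column $j$. If $P_{\rm far}$ is switched, then $a_j$ still has no neighbors, and no pair inside a clique changes.

Suppose that $P_{\rm move}$ is switched. Then all neighbors of $x$ lie in $K_j\cup\{a_j\}$. The only new pair of neighbors is $\{x,a_j\}$. It makes $x$ a common neighbor of $a_j$ and points of $K_j$, and these pairs are at distance $4$. The new pairs at distance $6$ are the pairs $\{x,c_i\}$ for which $P_i$ has been applied. A common neighbor of such a pair would lie in $B_{ij}$, where $x$ no longer has neighbors. So validity is preserved. All changed pairs contain $x$, so moving $x$ to the clique of $a_j$ restores the partition. These checks are unaffected by defects in other columns.

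(ii) Blocks of different defects are disjoint, so we can treat each defect separately. Fix its coin. By Lemma~\ref{lem:mask}(i), the answers on the first tried block have the base law. Now condition on the bit and the answers of that block. Any further tried blocks are disjoint from it and from each other, and are tried independently. So the answers on all remaining pairs also have the base law, which is a product law.

(iii) The proof of (ii) shows that $\wk$ is independent of the coins, and that the bit of a tried block depends on $\wk$ only through the answers on that block. Let $\pi=(\delta/3)^{2(\ell+1)}$. Given $\wk$, the block $P_{\rm far}$ is thus switched with probability at least $\pi/2$. For each row $i$ of the grid, $P_i$ is applied with probability at least $\pi^2/2=\kappa$. All other anchors are always at distance $6$ from $x$.
\end{proof}

By (i) and Lemma~\ref{lem:metric}, the planted distances also extend to an $n$-point instance with $\opt=1$.

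\subsection{The lower bound}

Suppose that an algorithm as in Theorem~\ref{thm:pass} makes at most $Q$ strong queries. Call its run on the base instance the \emph{base run}.

\begin{lemma}\label{lem:trap}
Let $R$ be a random set of cell and tail points with at most one point in each column. Assume that, given the short columns, $R$ is independent of the weak answers and of the algorithm's coins. Let $\mathcal F$ be the event that the base run strong-queries no point of $R$ and assigns some point of $R$ to an anchor. Then $\Pr[\mathcal F]\le1/32$.
\end{lemma}

\begin{proof}
Plant defects at $R$. By Lemma~\ref{lem:plant}(ii), we can couple the base run with the run on the planted instance so that they have the same short columns, weak answers and algorithm's coins. Condition on these and on $R$. This determines whether $\mathcal F$ holds.

Every changed distance involves a point of $R$. So on $\mathcal F$ the two runs receive the same answers and make the same assignments. Take the first $x\in R$ that is assigned to an anchor. By Lemma~\ref{lem:plant}(iii), its planted distance to that anchor is $6$ with conditional probability at least $\kappa$. Hence $\eta\ge\kappa\Pr[\mathcal F]$, and~\eqref{eq:kappa} gives the claim.
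\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pass}]
All events below refer to the base run. Let $\Good$ be the event that it has cost less than $6$ and uses at most $k+b$ centers. Then $\Pr[\Good]\ge1-\eta\ge15/16$. The anchors arrive first and are pairwise at distance $6$, so on $\Good$ they are all centers. Hence, on $\Good$,
\begin{equation}\label{eq:budget}
  \text{at most $(m-1)g+b\le mg$ centers are not anchors.}
\end{equation}
Call column $j$ \emph{open} if $K_j$ contains a center just after the last cell point has been assigned.

\medskip\noindent\textbf{Few columns are open.}
Let $Z$ be the number of short columns that are open. Suppose that $\Good$ holds and $Z>b$. By~\eqref{eq:budget}, one of the $(m-1)g$ columns with a tail contains no center at the end of the run. A tail point is at distance $6$ from every point that is neither an anchor nor in its own column. So this entire tail is assigned to anchors.

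Let $R$ contain one uniformly random point from each tail. Each tail has $2Q$ points, so given the run, $R$ avoids the queried points with probability at least $1/2$. Lemma~\ref{lem:trap} gives $\frac12\Pr[\Good\text{ and }Z>b]\le1/32$. Therefore $\Pr[Z>b]\le1/8$, and
\[
  \E[Z]/g\ \le\ b/g+\Pr[Z>b]\ \le\ 1/4 .
\]
Until the tails arrive, the run is independent of which columns are short. So $\E[Z]/g$ is also the expected fraction of all columns that are open.

\medskip\noindent\textbf{Many cell points are assigned to anchors without a query.}
Now let $R=\{x\}$, where $x$ is a uniformly random cell point. Each of the following events has probability at most $1/4$.
\begin{itemize}[topsep=2pt,itemsep=1pt]
\item The column of $x$ is open. We have just bounded this probability.
\item $\Good$ holds and some cell point in the row of $x$ is a center. Here we use~\eqref{eq:budget} and the fact that there are $4mg$ rows.
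\item The point $x$ is strong-queried. Here we use that there are $4Q$ cell points.
\end{itemize}
With probability at least $15/16-3/4=3/16$, the event $\Good$ holds and none of these three does. A point at distance less than $6$ from $x$ is an anchor or lies in the row or column of $x$. So in this case $x$ is unqueried and is assigned to an anchor. Since $3/16>1/32$, this contradicts Lemma~\ref{lem:trap}.
\end{proof}

\section{Upper bounds: a one-pass certifying test with factor $4$}\label{sec:upper}

\subsection{The procedure}

Assume $n\ge3$. Since $\beta_1>\beta$, we can fix $p$ and $p'$ with
\[
  \frac{\delta}{1-\delta}<p<p'<1\qquad\text{and}\qquad\frac1{1-p'}<\beta_1 .
\]
Define $\gamma>0$ by $(1-\delta)p=\delta+2\gamma$. Let $L=\lceil3\gamma^{-2}\ln n\rceil$, so that $e^{-2\gamma^2L}\le n^{-6}$.

For a center $c$, let $S_c$ be the set of strong-queried points assigned to $c$. A \emph{witness set} is any $L$-element subset of some $S_c$. It has a weight, which is $1$ when the set first appears. A witness set $W$ \emph{accepts} $x$ if $\wk(x,y)\le2\tau$ for at least $(\delta+\gamma)L$ points $y\in W$. Let $V(x,c)$ be the total weight of the witness sets in $S_c$ that accept $x$.

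\begin{algorithm2e}[ht]
\caption{$\Vote(X,k,\tau)$}
\DontPrintSemicolon
\ForEach{$x\in X$, in arrival order}{
  \eIf{\textbf{(A)} some center $c$ has $V(x,c)\ge n^L$}{
    assign $x$ to the first such $c$\;
  }{
    \textbf{(B)} multiply by $n$ the weight of every witness set that accepts $x$\;
    strong-query $x$\;
    \lIf{the queried points contain a packing of size $k+1$}{\Return this packing}
    assign $x$ to a center within distance $2\tau$, or to itself if there is none\;
  }
}
\Return the assignment\;
\end{algorithm2e}

The centers are queried and form a packing, so there are at most $k$ of them. Every point of $S_c$ is within $2\tau$ of $c$. A returned packing is always correct.

\subsection{The weighted test}

\begin{lemma}\label{lem:sound}
Against an oblivious adversary, with probability at least $1-2n^{-2}$, every assignment has distance at most $4\tau$.
\end{lemma}

\begin{proof}
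The initial weights sum to at most $n^L$. In step~(B), each of the at most $n$ centers has $V(x,c)<n^L$, so the update adds at most $n^{L+2}$ to the total weight. The total therefore never exceeds $2n^{L+3}$.

Condition on the state when $x$ arrives. The instance is fixed, so this state depends only on the corruptions among earlier points. It is thus independent of the corruptions of pairs containing $x$.

If $d(x,c)>4\tau$, then $x$ has no neighbor in $S_c$. A witness set in $S_c$ then accepts $x$ only if at least $(\delta+\gamma)L$ of its pairs with $x$ are corrupted, which has probability at most $n^{-6}$. So the sum of $V(x,c)$ over all such $c$ has expectation at most $2n^{L-3}$. By Markov's inequality, it reaches $n^L$ with probability at most $2n^{-3}$. A union bound over $x$ completes the proof.
\end{proof}

Call a point $x\notin W$ \emph{dense to} an $L$-element set $W$ if it has at least $pL$ neighbors in $W$.

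\begin{lemma}\label{lem:dense}
With probability at least $1-n^{-4}$, the following holds for every witness set $W$. Among the points strong-queried after all points of $W$, fewer than $2L$ are dense to $W$.
\end{lemma}

\begin{proof}
Let $W$ be any $L$-element subset of $X$. Call $x$ \emph{unlucky} for $W$ if it is dense to $W$ but has fewer than $(\delta+\gamma)L$ uncorrupted pairs with its neighbors in $W$. For a dense point, the expected number of such pairs is at least $(\delta+2\gamma)L$. So $x$ is unlucky with probability at most $n^{-6}$, independently for different $x\notin W$. The probability that some $W$ has $L$ unlucky points is at most $n^{2L}n^{-6L}\le n^{-4}$. Assume that no $W$ does.

A witness set $W$ accepts every later point that is dense to it and not unlucky. Each time such a point is queried, the weight of $W$ is multiplied by $n$. After $L$ multiplications the weight is $n^L$, and every point accepted by $W$ is assigned in step~(A). So at most $L+(L-1)$ later dense points are queried.
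\end{proof}

\subsection{Counting the queries}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume the conclusions of Lemmas~\ref{lem:sound} and~\ref{lem:dense}, which together have probability at least $1-1/n$. Then the output is correct.

\medskip\noindent\textbf{The bound (i).}
Let $S=\bigcup_cS_c$ at the end of the execution. It contains all queried points except possibly the last, and it has no packing of size $k+1$. Let $F(j)$ be the largest size of a subset of $S$ with no packing of size $j+1$. Then $F(0)=0$ and $F(k)=|S|$. With $M=\lceil kL/(p'-p)\rceil$, we claim that
\begin{equation}\label{eq:rec}
  F(j)\ \le\ 3M+\frac{F(j-1)}{1-p'} .
\end{equation}

Let $U$ attain $F(j)$, and assume $|U|>3M$. Let $H$ be the first $M$ points of $U$ in arrival order. Split each $H\cap S_c$ into disjoint witness sets and a remainder of fewer than $L$ points. This gives at most $M/L$ witness sets and at most $kL$ leftover points.

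By Lemma~\ref{lem:dense}, at most $2M$ points of $U\setminus H$ are dense to one of these witness sets. Each of the other points of $U\setminus H$, of which there are at least $|U|-3M$, has at most $pM+kL\le p'M$ neighbors in $H$. By averaging, some $v\in H$ has at least $(1-p')(|U|-3M)$ non-neighbors in $U\setminus H$. These contain no packing of size $j$, since $v$ could be added to it. This proves~\eqref{eq:rec}.

It follows that $|S|\le3Mk(1-p')^{-k}=O\bigl(k^2(1-p')^{-k}\log n\bigr)=O(\beta_1^k\log n)$.

\medskip\noindent\textbf{The bound (ii).}
If $\opt\le\tau$, then $X$ splits into at most $k$ cliques, so the algorithm returns an assignment. Consider one of these cliques $K$ and a center $c$. If $K\cap S_c$ has at least $L$ points, its first $L$ points form a witness set, and all its later points are dense to that set. So $|K\cap S_c|<3L$. Summing over $K$ and $c$ gives fewer than $3k^2L=O(k^2\log n)$ queries.
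\end{proof}

\subsection*{Discussion}

The factor $6$ cannot be improved with $O(k\log n)$ strong queries while keeping either the packing certificate or the irrevocable pass. Each lower bound uses its restriction. Theorem~\ref{thm:cert} measures the cost against the packing bound on $\opt$, and Theorem~\ref{thm:pass} forbids moving centers and reassigning points. Neither rules out an offline algorithm that beats $6$ with few queries by comparing its cost with $\opt$ in another way. Both concern solutions that include the assignment.

Three quantitative questions remain. For certifying tests, the base of the exponential lies between $\sqrt\beta$ and $\beta$, and we do not know its value. For one-pass algorithms, we have matched Theorem~\ref{thm:pass} only for $\eta=1/n$ and a bounded number of extra centers. Finally, \Vote{} maintains up to $n^{O(\log n)}$ weights, and we do not know whether its query bounds can be attained in polynomial time.

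\begin{thebibliography}{9}

\bibitem{BDJW}
M.~Bateni, P.~Dharangutte, R.~Jayaram and C.~Wang.
Metric clustering and MST with strong and weak distance oracles.
In \emph{COLT}, 2024. arXiv:2310.15863.

\bibitem{Erd}
P.~Erd\H{o}s.
Some remarks on the theory of graphs.
\emph{Bulletin of the American Mathematical Society}, 53:292--294, 1947.

\bibitem{ES}
P.~Erd\H{o}s and G.~Szekeres.
A combinatorial problem in geometry.
\emph{Compositio Mathematica}, 2:463--470, 1935.

\bibitem{FJV}
Z.~Friggstad, M.~Jamshidian and A.~Vakilian.
$k$-Center under weak and strong distance oracles with an application to minimum sum of radii clustering.
arXiv:2611.00461, 2026.

\bibitem{FJV2}
Z.~Friggstad, M.~Jamshidian and A.~Vakilian.
Minimum sum-of-radii clustering with strong and weak oracles.
arXiv:2611.20359, 2026.

\bibitem{Gon}
T.~F. Gonzalez.
Clustering to minimize the maximum intercluster distance.
\emph{Theoretical Computer Science}, 38:293--306, 1985.

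\bibitem{HS}
D.~S. Hochbaum and D.~B. Shmoys.
A best possible heuristic for the $k$-center problem.
\emph{Mathematics of Operations Research}, 10(2):180--184, 1985.

\bibitem{Lit}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.
\emph{Machine Learning}, 2:285--318, 1988.

\bibitem{PBJ}
P.~Pradhan, A.~Bhattacharya and R.~Jaiswal.
Improved algorithms for clustering with noisy distance oracles.
In \emph{AISTATS}, 2026. arXiv:2602.18389.

\end{thebibliography}

\end{document}
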